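# A Square-Root Law for Granular Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm that is differentially private with a large parameter $\varepsilon$ may protect one attribute no better than it protects a whole record. We show that every algorithm built from adaptively chosen averages with Gaussian noise can be modified to do much better. The modification keeps the noise distribution and the per-person guarantee exactly, and introduces a relative bias $\gamma$. In return, every change to a record that has an $\ell$-bit description is protected with parameter $\tilde O(\sqrt{\ell}/(\gamma^2 n))$, independently of the dimension and the domain size. We obtain the same law for exponentially many adaptive statistical queries with small maximum error. A lower bound shows that, up to logarithmic factors, this one mechanism is optimal at every granularity from a single attribute to a whole record.

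## 1 Introduction

Differential privacy (DP) [DMNS06] measures what an analysis reveals about a person by one number, $\varepsilon$. In high dimensions this number often has to be large. For example, answering many queries about $n$ records of $d$ bits requires $\varepsilon$ of order $\sqrt d/n$ [BUV14]. On its own, a large $\varepsilon$ promises very little about even one bit.

Ghazi, Kumar, Manurangsi and Steinke [GKMS23] proposed supplementing $\varepsilon$ with a function $\varepsilon(u,v)$ that bounds the effect of changing a record from $u$ to $v$. They called this *partial DP*. They obtained small per-attribute parameters for marginals, histograms and robust halfspaces, each time by using the structure of the task. They left open the release of queries with small maximum error. They also noted that per-attribute guarantees degrade when a secret is repeated across attributes.

We study the general question behind their examples: *Can an algorithm that needs a large $\varepsilon$ be made to protect small secrets well, without weakening its per-person guarantee?*

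We answer yes for two broad classes of algorithms. The queries need no structure, and a secret need not be confined to few attributes. What matters is the number of bits needed to describe the change from $u$ to $v$.

### 1.1 Contributions

Let $\ell(u,v)$ denote this description length, under any public code (Definition 2). The notation $\tilde O$ hides logarithmic factors that are stated in the theorems.

(i) We give a replacement for the adaptive Gaussian mechanism (Theorem 4). It has the same noise and the same per-person parameter. At the cost of a bias equal to a $\gamma$ fraction of the query diameter, it also satisfies $\varepsilon(u,v)=\tilde O(\sqrt{\ell(u,v)}/(\gamma^2n))$. Thus a relative bias of $\tilde O(1/\sqrt n)$, the scale of worst-case sampling error, brings the parameter of every binary attribute below 1.

(ii) We answer arbitrary adaptive statistical queries with maximum error $\alpha$ and $\varepsilon(u,v)=\tilde O(\sqrt{\ell(u,v)}/(\alpha^2n))$ (Theorem 8). For whole records, this matches private multiplicative weights [HR10] up to logarithmic factors. For single attributes, it needs a number of records polylogarithmic in the dimension and the number of queries. This answers the maximum-error question of [GKMS23], for all workloads and against an adaptive analyst.

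(iii) We show that the square-root law is optimal at each granularity (Theorem 9). More generally, for *every* function $\varepsilon(u,v)$, we determine the worst-case sample complexity of answering $M$ queries to constant error, up to a factor $O(\log^5M)$ (Corollary 11).

| Task | Per-person parameter | Parameter for smaller changes (this paper) |
|---|---|---|
| Any Gaussian algorithm, relative bias $\gamma$ | $\varepsilon$, unchanged | $\tilde O\big(\sqrt{\ell}/(\gamma^2n)\big)$ for an $\ell$-bit change |
| Adaptive queries on $\{0,1\}^d$, maximum error $\alpha$ | $\tilde O\big(\sqrt d/(\alpha^2n)\big)$ | $\tilde O\big(\sqrt{k\log(2d/k)}/(\alpha^2n)\big)$ for $k$ attributes |
| Lower bound for the same task | $\Omega\big(\sqrt d/(\alpha^2n)\big)$ | $\Omega\big(\sqrt{k\log(2d/k)}/(\alpha^2n)\big)$ for $k$ attributes |

*Table 1: Summary of results under concentrated DP. In each of the first two rows, one mechanism attains all the bounds at once.*

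## 2 Formal Definitions & Basic Properties

The domain $\mathcal X$ is finite, with $|\mathcal X|\ge2$. For $x\in\mathcal X^n$ and a function $q$ on $\mathcal X$, write $q(x)=\frac1n\sum_iq(x_i)$. Norms are Euclidean. Let $\mathrm D_\lambda$ be the Rényi divergence and let $\mathrm D_*=\sup_{\lambda>1}\mathrm D_\lambda/\lambda$. The KL divergence is at most $\mathrm D_*$, and $\sqrt{\mathrm D_*}$ satisfies the triangle inequality [BS16; GKMS23, §2.2].

**Definition 1 (Partial CDP [GKMS23]).** Let $\varepsilon:\mathcal X\times\mathcal X\to[0,\infty]$ be symmetric. A mechanism $A$ is *$\varepsilon$-$\nabla$CDP* if $\mathrm D_*(A(x)\|A(x'))\le\frac12\varepsilon(u,v)^2$ whenever $x'$ arises from $x$ by changing one record from $u$ to $v$.

A constant function $\varepsilon$ gives $\frac12\varepsilon^2$-zero-concentrated DP (zCDP) [BS16]. Requiring $\varepsilon(u,v)\le\varepsilon_0$ for records that differ in one attribute gives per-attribute privacy, written $\varepsilon_0$-$\nabla_0$CDP. For an interactive mechanism, the condition applies to its transcript with any analyst. All interactions have a bounded number of rounds.

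### 2.1 Description Lengths

**Definition 2.** A *length function* is a symmetric map $\ell$ from pairs of distinct records to $[1,\infty]$ such that $\sum_{v\ne u}2^{-\ell(u,v)}\le1$ for every $u$.

This condition is Kraft's inequality. The following are length functions.

- **Whole records.** Take $\ell=\log_2|\mathcal X|$.
- **Attributes.** On $\{0,1\}^d$, take $\ell(u,v)=k\log_2(2ed/k)$ when $u$ and $v$ differ in $k$ attributes. This is valid because $\binom dk\le(ed/k)^k$.
- **Repeated information.** On strings in $[Q]^d$, take $\ell=2\log_2Q$ if $v$ arises from $u$ by exchanging two symbols everywhere, and $\ell=\infty$ otherwise.
- **Combinations.** Given length functions $\ell_1,\dots,\ell_r$, take $\min_i\ell_i+\log_2r$.

### 2.2 Composition

We use the standard fully adaptive composition bound for Gaussian noise; see [FZ21].

**Lemma 3.** Suppose a mechanism uses $x$ only to release values $\phi_i(x)+\mathcal N(0,s_i^2I)$, where $\phi_i$ and $s_i$ are determined by the earlier transcript. Fix $x,x'$. If $\sum_i\|\phi_i(x)-\phi_i(x')\|^2/s_i^2\le r^2$ for every transcript, then the two transcript distributions satisfy $\mathrm D_*\le r^2/2$.

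*Proof.* Let $R_t$ be the likelihood ratio of $x$ to $x'$ after $t$ releases, and let $S_t$ be the sum of the first $t$ terms above. Under $x'$, the process $R_t^\lambda e^{-\lambda(\lambda-1)S_t/2}$ is a martingale with mean one. Hence $\mathbb E R_t^\lambda\le e^{\lambda(\lambda-1)r^2/2}$. ∎

## 3 Related Work

**Definitions.** Partial DP is related to metric DP [CABP13], Blowfish privacy [HMD14] and element-level DP [ADJ19]; see [GKMS23] for a comparison. One obstacle in such models is that running an algorithm on a random subsample need not amplify privacy [MGSC25].

**Algorithms.** The closest results are the two query-answering algorithms of [GKMS23], which also have simultaneous per-person and per-attribute guarantees. Their projection mechanism gains when the workload already has small per-attribute sensitivity. Their multiplicative weights algorithm gains by asking attribute-disjoint queries together, and it bounds the average error over such groups. Both need the workload in advance.

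Kamalaruban et al. [KPAK18] obtain metric DP by replacing queries with less sensitive ones, chosen independently of the data. We also replace queries, but choose the replacements using earlier noisy answers. Some dependence on the data is necessary. If a fixed replacement $h$ for $q$ has bias at most $\delta$ on all constant datasets, then $\|h(u)-h(v)\|\ge\|q(u)-q(v)\|-2\delta$.

Under standard DP, private multiplicative weights [HR10] is nearly optimal for worst-case queries [BUV14]. Nikolov and Tang [NT26] recently used a layered construction to compete with offline factorization mechanisms on adaptive queries. Fitzsimons [Fit26] obtained the conjectured offline rate under pure DP. These results concern the per-person parameter. We know of no published bound for arbitrary adaptive queries that improves on it for smaller changes.

**Techniques.** Our vertex update is exponential weights with a second-order correction, as in [CMS07]. Our edge update resembles the reweighting of congested edges in electrical-flow algorithms [CKM+11]. Fitting noisy answers within a convex set follows the projection mechanism [NTZ13, Nik23]. We also use individual privacy budgets [FZ21, KMS21], aggregation over subsamples [NRS07], and the idea of boosting average error to maximum error [DRV10]. The lower bound adapts the fingerprinting and reconstruction arguments of [BUV14, BSU17]. The main new ingredients are Lemmas 5 and 6.

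## 4 Making Gaussian Algorithms Granular

A *Gaussian algorithm with budget $\varepsilon$* sees the data only through adaptively chosen requests $(q_t,\Delta_t,\sigma_t)$. Here $q_t:\mathcal X\to\mathbb R^{D_t}$ has range of diameter at most $\Delta_t>0$, and the answer is $q_t(x)+\mathcal N(0,\sigma_t^2I)$. The requests must always satisfy
$$\sum_t\Delta_t^2/\sigma_t^2\le\varepsilon^2n^2 .$$
Such an algorithm is $\frac12\varepsilon^2$-zCDP. Its per-attribute parameter can be equally large, as happens for a noisy histogram.

**Theorem 4.** Let $\ell$ be a length function, let $\gamma,\beta\in(0,1)$, and put $L=6+2\ln((1+\varepsilon^2n^2)/\beta)$. There is a mechanism that answers the requests of any Gaussian algorithm with budget $\varepsilon$ by $q_t(x)+b_t+\xi_t$, with the following properties.

1. **Noise.** Given the past and request $t$, we have $\xi_t\sim\mathcal N(0,\sigma_t^2I)$.
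2. **Bias.** The point $q_t(x)+b_t$ lies in the convex hull of $q_t(\mathcal X)$. For every $x$, with probability at least $1-\beta$,
$$\sum_t\|b_t\|^2/\sigma_t^2\le\gamma^2\varepsilon^2n^2 .$$
3. **Privacy.** The interaction is $\varepsilon'$-$\nabla$CDP, where
$$\varepsilon'(u,v)=\min\Big\{\varepsilon,\ \frac{170\,L^{3/2}\sqrt{\ell(u,v)}}{\gamma^2n}\Big\}.$$

If all requests have the same $\Delta$ and $\sigma$ and they exhaust the budget, the root-mean-square bias is at most $\gamma\Delta$. The bias is random and may be correlated with the noise. None of the bounds depends on $|\mathcal X|$, the dimensions, or the number of requests.

### 4.1 Smoothing Queries along Walks

We begin with a procedure that does not access the data. It replaces each function $f_t$ by a function $h_t$ whose total squared variation across any edge stays bounded, however many functions arrive. At each vertex, $h_t$ also performs almost as well as $f_t$ against linear feedback.

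*Edge weights* on a finite set $V$ are a symmetric nonnegative matrix with zero diagonal and row sums at most $1/2$.

> **Algorithm 1: Smoother.**
>
> **Parameters:** edge weights $p_1$ on $V$, and $\kappa\in(0,1/100]$. Set $w_1\equiv1$.
>
> In round $t$:
> 1. Receive a function $f_t$ from $V$ to a Euclidean unit ball.
> 2. Let $G_t=\sum_{k\ge0}p_t^k$ and $Z_t=G_tw_t$. Output the function
> $$h_t(u)=\frac1{Z_t(u)}\sum_vG_t(u,v)\,w_t(v)\,f_t(v).$$
> 3. Receive a feedback vector $a_t$, and set
> $$p_{t+1}(u,v)=p_t(u,v)\,e^{\kappa\|h_t(u)-h_t(v)\|^2},\qquad w_{t+1}(u)=w_t(u)\,e^{\langle a_t,f_t(u)\rangle-7\kappa\|f_t(u)\|^2}.$$

The number $Z_t(u)$ is the total weight of all walks from $u$, and $h_t(u)$ is the mean of $f_t$ at the end of a walk drawn according to its weight. An edge becomes heavier when its endpoints disagree. The values of $h_t$ along the random walk form a bounded martingale. Their expected total squared variation is therefore bounded even when the walk is long, so reinforcing all edges at once increases $Z_t(u)$ only slightly.

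**Lemma 5.**

(a) On every input sequence, Algorithm 1 is well defined, $h_t(u)$ lies in the convex hull of $f_t(V)$, and for all $u\ne v$,
$$\sum_t\|h_t(u)-h_t(v)\|^2\le\frac1\kappa\ln\frac1{p_1(u,v)} .$$

(b) Suppose that, given the past and $f_t$, the vector $a_t$ has distribution $\mathcal N(\bar a_t,\nu I)$ with $\|\bar a_t\|^2\le\kappa$ and $\nu\le2\kappa$. Then for every $u$,
$$\mathbb E\exp\Big(\sum_t\langle a_t,f_t(u)-h_t(u)\rangle-7\kappa\sum_t\|f_t(u)\|^2\Big)\le2 .$$

*Proof.* The matrix $p_1$ has spectral radius below one, and $Z_1\le2$. Assume inductively that $p=p_t$ has spectral radius below one. Drop the subscript $t$ and write $p^+=p_{t+1}$. Since $G=I+pG$,
$$Z(u)=w(u)+\sum_vp(u,v)Z(v),\qquad Z(u)h(u)=w(u)f(u)+\sum_vp(u,v)Z(v)h(v).\tag{1}$$

Fix any $\bar a$ with $\|\bar a\|^2\le\kappa$, and let $\Psi(y)=\exp(\langle\bar a,y\rangle-5\kappa\|y\|^2)$. For $y,y'$ in the unit ball, put $z=\langle\bar a-10\kappa y,\,y'-y\rangle$. Since $\|\bar a-10\kappa y\|\le2\sqrt\kappa$, we have $z^2\le4\kappa\|y'-y\|^2$ and $|z|\le0.4$. Using $e^{z-z^2}\le1+z$ for $|z|\le1/2$,
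$$\Psi(y')\,e^{\kappa\|y'-y\|^2}=\Psi(y)\,e^{z-4\kappa\|y'-y\|^2}\le\Psi(y)\,(1+z).\tag{2}$$

Take $y=h(u)$. Apply (2) to $y'=f(u)$ with weight $w(u)$, and to each $y'=h(v)$ with weight $p(u,v)Z(v)$. By (1), these weights sum to $Z(u)$ and the terms linear in $y'-y$ cancel. With $Y(u)=Z(u)\Psi(h(u))$, we get
$$w(u)\Psi(f(u))+\sum_vp^+(u,v)Y(v)\le Y(u).\tag{3}$$
Thus $p^+Y<Y$ entrywise for a positive vector $Y$. So $p^+$ has spectral radius below one, which completes the induction. Iterating (3) also gives
$$\sum_vG_{t+1}(u,v)\,w(v)\Psi(f(v))\le Z(u)\Psi(h(u)).\tag{4}$$

A symmetric matrix of spectral radius below one has all entries below one. Hence $p_1(u,v)\exp(\kappa\sum_t\|h_t(u)-h_t(v)\|^2)<1$. This proves (a), since $h_t(u)$ is a convex combination by definition.

For (b), take $\bar a=\bar a_t$ and condition on the past and $f_t$. Then
$$\mathbb E\,e^{\langle a_t,f(v)-h(u)\rangle}\le\exp\big(\langle\bar a,f(v)-h(u)\rangle+2\kappa\|f(v)\|^2+2\kappa\|h(u)\|^2\big).$$
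The matrix $G_{t+1}$ does not depend on $a_t$. By (4),
$$\mathbb E\big[Z_{t+1}(u)\,e^{-\langle a_t,h(u)\rangle}\big]\le e^{-\langle\bar a,h(u)\rangle+2\kappa\|h(u)\|^2}Z(u)\Psi(h(u))\le Z(u).$$
So $Z_{t+1}(u)\exp(-\sum_{i\le t}\langle a_i,h_i(u)\rangle)$ is a supermartingale with initial value at most 2. The claim follows from $Z_{t+1}(u)\ge w_{t+1}(u)$. ∎

### 4.2 A Ladder of Noise Levels

For the smoothed answers to be accurate, the feedback must point towards the true answers. That feedback must itself be private. We obtain it from a second smoother with twice the noise variance, which gets its feedback from a third, and so on. After logarithmically many levels, the noise is large enough that no smoothing is needed.

> **Algorithm 2: Ladder.**
>
> **Private input:** a probability distribution $\mu$ on $V$.
>
> **Parameters:** edge weights $p_1$; $T>0$; $K\ge1$; $\gamma,\beta\in(0,1)$; $s\in(0,\sqrt2]$. Set
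> $$L=6+2\ln\frac{1+T}\beta,\qquad\eta=\frac{\gamma^2}{120L},\qquad J=\max\{0,\lfloor\log_2(\eta^2T)\rfloor\}.$$
> For $0\le j<J$, start a smoother with weights $p_1$ and $\kappa_j=4\eta^2/2^j$.
>
> In round $t$, on receiving $f_t$ with values in a unit ball:
> 1. For $j<J$, let $h^j_t$ be the output of smoother $j$ on $f_t$.
> 2. Let $h^J_t(u)=f_t(u)$ if $\sum_{i\le t}\|f_i(u)\|^2\le KT$, and let $h_t^J(u)=0$ otherwise.
> 3. For $0\le j\le J$, release $y^j_t=\mathbb E_\mu h^j_t+\mathcal N(0,2^js^2I)$, with independent noise.
> 4. For $j<J$, give smoother $j$ the feedback $a^j_t=2^{-j}\eta\,(y^{j+1}_t-y^j_t)$.

Write $F_t=\mathbb E_\mu f_t$ and $P^j_t=\mathbb E_\mu h^j_t$. Let $\mathcal E_j=\sum_t\|P^j_t-F_t\|^2$ be the total squared bias of level $j$. For a fixed transcript, define
$$c(u,v)^2=\sum_t\sum_{j=0}^J\frac{\|h^j_t(u)-h^j_t(v)\|^2}{2^js^2}.$$

**Lemma 6.** Let the functions $f_t$ be chosen adaptively.

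(a) For every transcript,
$$c(u,v)^2\le\frac{\frac L4\ln(1/p_1(u,v))+8K}{\eta^2s^2}.$$

(b) With probability at least $1-\beta$, the following implication holds: if $\sum_t\mathbb E_\mu\|f_t\|^2\le T$, then $\max_j\mathcal E_j\le2\mathcal E_J+\gamma^2T$.

*Proof.* Note that $J\le L$ and $2^J\ge\eta^2T/2$.

(a) By Lemma 5(a), each level $j<J$ contributes at most $\ln(1/p_1(u,v))/(4\eta^2s^2)$. Level $J$ contributes at most $4KT/(2^Js^2)\le8K/(\eta^2s^2)$.

(b) The claim is trivial if $J=0$. Otherwise $2^J\le\eta^2T$. Fix $j<J$. Given the past and $f_t$, the feedback is Gaussian with mean $\bar a^j_t=2^{-j}\eta(P^{j+1}_t-P^j_t)$ and variance $3\eta^2s^2/2^j\le2\kappa_j$ per coordinate. Also $\|\bar a_t^j\|^2\le4\eta^2/4^j\le\kappa_j$. So Lemma 5(b) applies.

Average its conclusion over $u\sim\mu$, and apply Jensen's and Markov's inequalities. Except with probability $2e^{-L}$,
$$\sum_t\langle a^j_t,F_t-P^j_t\rangle\le L+7\kappa_j\sum_t\mathbb E_\mu\|f_t\|^2 .$$
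The process $\exp\big(\sum_{i\le t}[\langle\bar a^j_i-a^j_i,F_i-P^j_i\rangle-\kappa_j\|F_i-P^j_i\|^2]\big)$ is also a supermartingale. So, except with probability $e^{-L}$,
$$\sum_t\langle\bar a^j_t-a^j_t,F_t-P^j_t\rangle\le L+\kappa_j\mathcal E_j .$$
Both inequalities hold for all $j<J$, except with probability $3Le^{-L}\le e^{-L/2}\le\beta$.

Add them, and use $2\langle P'-P,F-P\rangle\ge\|F-P\|^2-\|F-P'\|^2$. Under the hypothesis of (b), this gives
$$\mathcal E_j-\mathcal E_{j+1}\le4L\,2^j/\eta+56\eta T+8\eta\,\mathcal E_j .$$
Let $\mathcal E^*=\max_j\mathcal E_j$. Summing from a maximizing level up to level $J-1$,
$$\mathcal E^*\le\mathcal E_J+60\eta LT+8\eta L\,\mathcal E^*\le\mathcal E_J+\tfrac12\gamma^2T+\tfrac12\mathcal E^* .$$
Rearranging proves the claim. ∎

### 4.3 Putting Things Together: Proof of Theorem 4

Run one ladder on $V=\mathcal X$, with $\mu$ the empirical distribution of $x$. Take
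$$p_1(u,v)=2^{-\ell(u,v)-1},\qquad T=\varepsilon^2n^2,\qquad K=1,\qquad s^2=\sum_{j=0}^J2^{-j}.$$
The weights $\lambda_j=2^{-j}/s^2$ sum to one. In each round, form $\bar y=\sum_j\lambda_jy^j$. Its noise has variance $\sum_j\lambda_j^22^js^2=1$ per coordinate.

Fix $u_0\in\mathcal X$. On a request $(q,\Delta,\sigma)$, let $k=\lceil\Delta^2/\sigma^2\rceil$. Submit the function
$$f=\frac{q-q(u_0)}{\sigma\sqrt k}$$
in $k$ consecutive rounds. Answer $q(u_0)+\frac\sigma{\sqrt k}\sum\bar y$, where the sum is over these rounds.

Both the norm and the diameter of $f$ are at most $\Delta/(\sigma\sqrt k)\le1$. The squares of these bounds sum to at most $T$ over all rounds. Hence level $J$ never truncates, $\mathcal E_J=0$, and the hypothesis of Lemma 6(b) holds.

**Utility.** The noise in the answer is $\mathcal N(0,\sigma^2I)$. The remaining part is a convex combination of values of $q$. Its bias is $b=\frac\sigma{\sqrt k}\sum_{\text{rounds}}\sum_j\lambda_j(P^j-F)$. By Cauchy–Schwarz and convexity, with probability at least $1-\beta$,
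$$\sum_t\|b_t\|^2/\sigma_t^2\le\sum_j\lambda_j\mathcal E_j\le\gamma^2T .$$

**Privacy.** Regard all the $y^j$ as released. The functions $h^j$ are determined by the earlier releases and the requests. Changing one record from $u$ to $v$ shifts $\mathbb E_\mu h^j$ by $(h^j(v)-h^j(u))/n$. By Lemma 3, it suffices to bound $c(u,v)/n$ for every transcript.

Every $h^j$ takes values in the convex hull of the range of $f$, and $\sum_j1/(2^js^2)=1$. Therefore $c(u,v)^2\le T$, which gives the bound $\varepsilon$. Also $\ln(1/p_1(u,v))\le2\ell(u,v)$, $L\ge6$ and $s\ge1$. So Lemma 6(a) gives $c(u,v)^2\le2L\,\ell(u,v)/\eta^2$, which yields the other bound. ∎

### 4.4 Application to Gradient Descent

Consider losses that are convex and $G$-Lipschitz in a parameter from a compact convex set of diameter $R$ in $\mathbb R^D$. Their dependence on the record may be arbitrary.

**Corollary 7.** There is an algorithm with the privacy guarantee of Theorem 4 whose expected excess empirical risk is at most
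$$GR\Big(\frac1n+\frac{2\sqrt D}{\varepsilon n}+2\gamma+2\beta\Big).$$

The first two terms are the usual bound for noisy gradient descent [BST14].

*Proof.* Run $n^2$ steps of projected subgradient descent through Theorem 4, with $\Delta=2G$ and $\sigma=2G/\varepsilon$, and average the iterates. Each answer has second moment at most $(G+\sigma\sqrt D)^2$. The standard regret bound therefore contributes $R(G+\sigma\sqrt D)/n$. The noise has conditional mean zero. The bias contributes at most $R$ times the average of $\|b_t\|$, which is at most $2G\gamma$ with probability $1-\beta$ and at most $2G$ always. ∎

## 5 Answering Adaptive Queries with Maximum Error

Theorem 4 controls the bias on average. We now require every answer to be accurate.

**Theorem 8.** Let $\ell$ be a length function, let $\alpha,\beta\in(0,1/2]$, and put $\Lambda=\ln(M/(\alpha\beta))$. There is a mechanism that answers $M$ adaptively chosen queries $q:\mathcal X\to[0,1]$ with the following guarantees. For every dataset and analyst, with probability at least $1-\beta$, all answers have error at most $\alpha$. The mechanism is $\varepsilon$-$\nabla$CDP with
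$$\varepsilon(u,v)=O\Big(\frac{\Lambda^5\sqrt{\min\{\ell(u,v),M\}}}{\alpha^2n}\Big).$$

On $\{0,1\}^d$, it follows that $n=O(\Lambda^5\sqrt{\log 2d}/(\varepsilon_0\alpha^2))$ records suffice for $\varepsilon_0$-$\nabla_0$CDP. The same run has per-person parameter $O(\Lambda^5\sqrt d/(\alpha^2n))$.

For $k$-way marginals, $M\le(2d)^k$. At constant accuracy, this gives maximum error guarantees from $\mathrm{poly}(k,\log d)/\varepsilon_0$ records. The polynomial is larger than the $k^{3/2}\log d$ that [GKMS23] obtain for their weaker notion of error.

### 5.1 Our Algorithm

A *test* $(q,\theta)$ asks for a sign $\omega\in\{\pm1\}$ with $\omega\,(q(x)-\theta)\ge-\alpha/2$. Binary search with $\lceil\log_2(1/\alpha)\rceil$ correct tests produces an interval of length at most $\alpha$ within distance $\alpha/2$ of $q(x)$. Its midpoint has error at most $\alpha$. It therefore suffices to answer $N=M\lceil\log_2(1/\alpha)\rceil$ adaptive tests.

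Each test passes through a sequence of stages. A stage asks whether the current sign looks clearly wrong on a random batch of records, and flips it if so. These questions have nearly zero answers when the sign is right, so successive stages can use smaller and smaller values of $T$.

Set
$$I=\lceil\log_2N\rceil+1,\qquad m=\Big\lceil\frac{(12I+4)^2}{\alpha^2}\Big\rceil,\qquad s=\frac1{10\sqrt{2\ln(4NI/\beta)}} .$$
Let $V=\mathcal X^m$. For a batch $\mathbf u\in V$, let $q(\mathbf u)$ be the average of $q$ over its entries. Let $\mu$ be the law of $x_S=(x_{S_1},\dots,x_{S_m})$ for uniform $S\in[n]^m$. Two batches that differ in exactly one position, with entries $u$ and $v$ there, get edge weight $2^{-\ell(u,v)}/(2m)$. All other weights are zero, so the row sums are at most $1/2$.

> **Algorithm 3: Cascade.**
>
> For $i=1,\dots,I$, start a ladder on $(V,\mu)$ with $T_i=N/2^{i-1}$, $K=400$, $\gamma^2=1/200$, failure probability $\beta/(2I)$ and noise scale $s$.
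>
> On a test $(q,\theta)$, set $\omega=1$. For $i=1,\dots,I$:
> 1. Give ladder $i$ the function $f(\mathbf u)=\min\{1,\exp(-\omega\sqrt m\,(q(\mathbf u)-\theta)-6i)\}$.
> 2. If its level-0 release satisfies $y^0\ge1/2$, replace $\omega$ by $-\omega$.
>
> After stage $I$, output $\omega$.

### 5.2 Analysis: Proof of Theorem 8

**Privacy.** Fix a transcript of all the ladders. Let $H(\mathbf u)$ be the vector of all values $h^j_t(\mathbf u)/(2^{j/2}s)$, over all stages, levels and tests. The quantities $I$, $1/s^2$, $\ln m$ and each ladder's $L$ are $O(\Lambda)$.

Suppose $\mathbf u$ and $\mathbf v$ differ by one replacement of $u$ by $v$. Lemma 6(a) gives
$$\|H(\mathbf u)-H(\mathbf v)\|^2=O\big(I\Lambda^3(\ell(u,v)+\ln2m)/s^2\big)=O(\Lambda^6\ell(u,v)).$$
All the $h^j_t$ take values in $[0,1]$, so this quantity is also at most $2IN/s^2=O(\Lambda^3M)$.

Now change one record of $x$ from $u$ to $v$, obtaining $x'$. Its index occurs in $S$ an expected $m/n$ times. By the triangle inequality,
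$$\|\mathbb E_SH(x_S)-\mathbb E_SH(x'_S)\|\le\frac mn\cdot O\Big(\Lambda^3\sqrt{\min\{\ell(u,v),M\}}\Big).$$
Since $m=O(\Lambda^2/\alpha^2)$, Lemma 3 gives the claimed guarantee.

**Utility.** With probability at least $1-\beta$, all $NI$ level-0 noise values have magnitude at most $0.1$, and the implication in Lemma 6(b) holds for every ladder. Assume this event from now on.

Consider one test at stage $i$, and let $\omega$ be the sign on entering the stage. Put
$$z=-\omega\sqrt m\,(q(x)-\theta),\qquad r=z-6i,\qquad F=\mathbb E_\mu f .$$
Then $F=\mathbb E\min\{1,e^{r+\zeta}\}$, where $\zeta=-\omega\sqrt m\,(q(x_S)-q(x))$. The variable $\zeta$ has mean zero and variance at most $1/4$. Hoeffding's lemma gives $\mathbb Ee^\zeta\le e^{1/8}$. Chebyshev's inequality gives $\Pr[\zeta\ge-1]\ge3/4$ and $\Pr[\zeta\ge-2]\ge15/16$. Hence
$$\tfrac14\min\{1,e^r\}\le F\le2e^r,\qquad\text{and}\qquad F\ge\tfrac{15}{16}\ \text{ if }r\ge2.\tag{5}$$
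These bounds hold for every $q$, because the mechanism averages over all $S$. Adaptivity does not affect them.

Call the test *good at stage $i$* if $|P^0-F|\le0.2$. In that case $|y^0-F|\le0.3$. For $i<I$, let $F^+$ be the value of $F$ for this test at the next stage. For a good test there are two cases.

- **The sign is kept.** Then $F<0.8$, so $r<2$. By (5), $F^+\le2e^{r-6}\le8e^{-4}F\le F/4$.
- **The sign is flipped.** Then $F\ge0.2$, so $r>-3$ and $z>0$. The new sign is therefore correct, and $F^+\le2e^{-12}\le F/4$.

We show by induction that $\sum_tF_t\le T_i$ at stage $i$, and that at most $T_i/4$ tests are not good there. The first bound is trivial at stage 1, since $T_1=N$.

Suppose the first bound holds at stage $i$. Then $\sum_t\mathbb E_\mu f_t^2\le T_i$. By Markov's inequality, the set $A$ of batches that level $J$ ever truncates has $\mu(A)\le1/K$. By Cauchy–Schwarz,
$$\mathcal E_J\le\sum_t(\mathbb E_\mu f_t\mathbf 1_A)^2\le T_i/K .$$
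Lemma 6(b) now gives $\mathcal E_0\le T_i/100$. So at most $25\,\mathcal E_0\le T_i/4$ tests are not good. Each of them contributes at most 1 at the next stage. Therefore $\sum_tF^+_t\le T_i/4+T_i/4=T_{i+1}$, which completes the induction.

Since $T_I\le1$, every test is good at stage $I$. By the two cases above, its final sign satisfies
$$\omega\,(q(x)-\theta)\ge-(6I+2)/\sqrt m\ge-\alpha/2 .$$
So every test is answered correctly. ∎

### 5.3 Lower Bound

**Theorem 9.** Let $2^{-d/4}\le\alpha\le1/32$, $n\ge1/\alpha^2$ and $1\le k\le d$. There is a fixed workload of at most $d/\alpha^2$ queries on $\{0,1\}^d$ with the following property. Suppose a mechanism has root-mean-square error at most $\alpha$ with probability $0.99$ on every dataset. If its CDP parameter is at most $\varepsilon_k$ for all changes of at most $k$ attributes of one record, then
$$\varepsilon_k=\Omega\Big(\frac{\sqrt{k\log(2d/k)}}{\alpha^2n}\Big).$$

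Thus Theorem 8 is nearly optimal for each $k$, even against mechanisms designed for that $k$ alone. The bound also applies to Theorem 4. Submit the workload as one vector request with $\sigma=\gamma/20$ and $\beta=1/200$. The root-mean-square error is then at most $2\gamma$ with probability $0.99$, and $L=O(\log(d/\gamma))$.

**Lemma 10.** Let $B\le n$ be a power of two with $\alpha\sqrt B\le1/32$. Suppose $\mathcal X$ contains distinct records $u_{a,z}$ for $a\in[B]$ and $z\in\{\pm1\}^D$. There are $BD$ queries with the following property. If a mechanism is accurate on them as in Theorem 9, and has CDP parameter at most $r$ for every change from $u_{a,z}$ to $u_{a,z'}$, then $r\ge B\sqrt D/(3n)$.

*Proof.* Let $H$ be a $B\times B$ Hadamard matrix. Define $q_{c,j}(u_{a,z})=(1+H_{c,a}z_j)/2$, and set $q_{c,j}=1/2$ on all other records.

Draw $\theta_{a,j}$ independently and uniformly from $[-1,1]$. For each block $a$, draw $n_0=\lfloor n/B\rfloor\ge n/(2B)$ records $u_{a,z_i}$, with independent bits $z_{i,j}$ of mean $\theta_{a,j}$. Fix the remaining records publicly. Let $\bar z_{a,j}$ be the average of bit $j$ in block $a$.

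Up to a known constant, $2q_{c,j}(x)-1$ equals $\frac{n_0}n\sum_aH_{c,a}\bar z_{a,j}$. Invert $H$ and clip to $[-1,1]$, obtaining estimates $\hat z_{a,j}$. When the mechanism is accurate, their root-mean-square error is at most $4\alpha\sqrt B\le1/8$. Hence
$$\frac1{BD}\sum_{a,j}\mathbb E|\hat z_{a,j}-\bar z_{a,j}|\le\frac18+0.02\le\frac16 .\tag{6}$$

Fix $a,j$ and let $g(\theta)=\mathbb E[\hat z_{a,j}\mid\theta_{a,j}=\theta]$. Differentiating the product distribution and then integrating by parts gives
$$\mathbb E\Big[\hat z_{a,j}\sum_{i\in\text{block }a}(z_{i,j}-\theta_{a,j})\Big]=\mathbb E[(1-\theta^2)g'(\theta)]=2\,\mathbb E[\theta_{a,j}\hat z_{a,j}]\ge\frac23-2\,\mathbb E|\hat z_{a,j}-\bar z_{a,j}| .$$
For a record $i$ in block $a$, let $W_i=\sum_j\hat z_{a,j}(z_{i,j}-\theta_{a,j})$. By (6), $\sum_i\mathbb EW_i\ge BD/3$.

Define $W_i'$ in the same way, but compute $\hat z$ from the dataset in which record $i$ has been independently resampled. Given $\theta$, this $\hat z$ is independent of $z_i$. So Hoeffding's lemma gives $\mathbb Ee^{\lambda W_i'}\le e^{\lambda^2D/2}$. The two experiments have KL divergence at most $r^2/2$. By the Donsker–Varadhan inequality, $\lambda\,\mathbb EW_i\le r^2/2+\lambda^2D/2$ for every $\lambda>0$. Thus $\mathbb EW_i\le r\sqrt D$, and $nr\sqrt D\ge BD/3$. ∎

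*Proof of Theorem 9.* Let $B$ be the largest power of two that is at most $1/(32\alpha)^2$. Encode $a\in[B]$ in the last $\lfloor d/2\rfloor$ attributes. Encode $z$ injectively as a string of weight at most $k$ in the first $\lceil d/2\rceil$ attributes.

There are at least $(d/2k)^k$ such strings if $k\le d/4$, and at least $2^{d/4}$ otherwise. We can therefore take $D=\Omega(k\log(2d/k))$ with $D\le d$. Any two of these strings are within $k$ changes of the zero string. By the triangle inequality, Lemma 10 applies with $r=2\varepsilon_k$. ∎

### 5.4 Arbitrary Partial DP Guarantees

Let $\varepsilon(u,v)$ be symmetric, positive and finite for $u\ne v$. Define
$$N(u,v)=1+|\{v'\ne u:\varepsilon(u,v')\le\varepsilon(u,v)\}|,\qquad\Gamma=\max_{u\ne v}\frac{\sqrt{\min\{\log_2N(u,v),M\}}}{\varepsilon(u,v)} .$$
Let $n^*(\varepsilon)$ be the least $n$ for which some $\varepsilon$-$\nabla$CDP mechanism answers any $M\ge2$ adaptive queries with maximum error $1/32$, with probability $0.99$.

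**Corollary 11.** There is an absolute constant $C$ such that
$$\Gamma/9\le n^*(\varepsilon)\le\lceil C\,\Gamma\log^5M\rceil .$$
Moreover, for any $r$ such functions $\varepsilon_1,\dots,\varepsilon_r$,
$$n^*\big(\min_i\varepsilon_i\big)=O\big(\sqrt{\log2r}\,\log^5M\big)\cdot\max_in^*(\varepsilon_i).$$

So guarantees that can be achieved separately can also be achieved together, with little additional data.

*Proof.* Let $\ell(u,v)=2\log_2\max\{N(u,v),N(v,u)\}$. The $i$th closest record $v$ to $u$ has $N(u,v)\ge i+1$, and $\sum_{i\ge1}(i+1)^{-2}<1$. So $\ell$ is a length function. It satisfies $\min\{\ell(u,v),M\}\le2\Gamma^2\varepsilon(u,v)^2$, and Theorem 8 gives the upper bound.

For the lower bound, take $u,v$ attaining $\Gamma$, and let $D=\min\{\lfloor\log_2N(u,v)\rfloor,M\}$. Choose $2^D$ of the records counted by $N(u,v)$. By the triangle inequality, any two have privacy parameter at most $2\varepsilon(u,v)$. Lemma 10 with $B=1$ gives $n\ge\sqrt D/(6\varepsilon(u,v))\ge\Gamma/9$.

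For the last claim, let $\ell_i$ be the length function constructed from $\varepsilon_i$, and put $\ell=\min_i\ell_i+\log_2r$. Then $\min\{\ell,M\}\le(1+\log_2r)\min\{\ell_i,M\}$ for each $i$. Apply Theorem 8 to $\ell$, and the lower bound to each $\varepsilon_i$. ∎

## 6 Discussion

**Interpretation.** Group privacy turns a per-attribute parameter $\varepsilon_0$ into $k\varepsilon_0$ for $k$ attributes. Our guarantee grows only as $\sqrt k$. Equivalently, the divergence caused by an $\ell$-bit change is an $\tilde O(1/(\gamma^4n^2))$ fraction of $\ell$. A large per-person parameter then reflects the length of a record, and the same small leakage per bit applies to every shorter secret.

**Correlated Attributes.** A home address may occur thousands of times in a location trace, which is why [GKMS23] regard such data as poorly suited to per-attribute privacy. Exchanging one address for another throughout the trace has length $2\log_2Q$ when there are $Q$ locations. Our bound for this change does not depend on the number of occurrences.

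In principle, the changes need not be listed in advance. Let $\mathsf K$ be prefix Kolmogorov complexity. The information distance $\max\{\mathsf K(u|v),\mathsf K(v|u)\}$ of [BGL+98] is a length function. It covers every change that short programs can make and undo, although it is not computable.

**Limitations.** We do not improve protection against membership inference, and Theorem 9 shows that the per-person parameter must sometimes be large. Theorem 4 covers Gaussian algorithms as defined in Section 4. It does not cover arbitrary DP algorithms or accounting that relies on amplification by subsampling. The constants are large, and the running times are impractical for large $d$. Theorem 4 uses matrices indexed by $\mathcal X$, and Theorem 8 uses matrices indexed by $\mathcal X^m$.

## 7 Conclusion

For Gaussian algorithms and for adaptive statistical queries, granular privacy requires no special structure in the task. One mechanism protects every change to a record in proportion to the square root of its description length. For worst-case queries, no partial CDP guarantee can be substantially stronger.

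**Further work.** It would be useful to reduce the factor $\Lambda^5$ in Theorem 8 to the single logarithm of private multiplicative weights. We do not know whether Theorem 4 extends to all concentrated DP estimation algorithms. Finally, for which query classes can Algorithm 1 be implemented in time polynomial in the number of attributes?
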